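\documentclass[conference, letterpaper, onecolumn, 10pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\atanh}{atanh}

\begin{document}

\title{When Min-Sum Successive Cancellation Decoding Achieves Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study codes built from Ar{\i}kan's $2\times2$ transformation, with any wiring that admits successive cancellation decoding, and with untransmitted inputs that may carry biased message bits. Using at most $K$ biased inputs per channel use, we construct codes whose rate under min-sum decoding is within $O((\log\log K)^2/\log K)$ of the capacity of a binary-input memoryless symmetric channel. At a fixed rate, their complexity is $O(N\log N)$ and their error probability is at most $2^{-N^\beta}$ for any $\beta<1/2$. On the binary symmetric channel the decoder is the unmodified min-sum decoder, which therefore achieves capacity. On other channels the min-sum rule is unchanged, but one operand of an addition may pass through a monotone table. We also prove a converse. For every finite $K$ and every symmetric channel other than an erasure channel, there is a positive gap to capacity that is uniform over all wirings, all block lengths, and all monotone corrections of the decoder, such as scaling, offsets and quantization.
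\end{abstract}

\begin{IEEEkeywords}
Channel polarization, polar codes, min-sum approximation, sparse messages
\end{IEEEkeywords}

\section{Introduction}
Polar codes achieve the capacity $I(W)$ of every binary-input memoryless symmetric channel $W$ under successive cancellation (SC) decoding~\cite{Arikan}, with error probability $2^{-N^\beta}$ at length $N$ for any $\beta<1/2$~\cite{AT}. The decoder combines log-likelihood ratios $x,y$ by a minus rule, $2\atanh(\tanh\frac x2\tanh\frac y2)$, and a plus rule, $y\pm x$. Hardware decoders~\cite{Leroux} replace the former by the min-sum rule
\begin{equation}\label{eq:minsum}
 \sign(x)\sign(y)\min\{|x|,|y|\}.
\end{equation}

Alsan~\cite{Alsan} observed that two quantities, the mean sign of a message and the probability of a tie, evolve under \eqref{eq:minsum} exactly as they do under the exact minus rule. She left open whether the approximation ultimately causes a loss, and asked how it might be modified to avoid one. Chisnevski, Tal and Shamai~\cite{CTS} later found thresholds $0<R_L\le R_U\le I(W)$ such that, for Ar{\i}kan's codes under min-sum decoding,
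\begin{enumerate}
 \item[(i)] rates below $R_L$ are achievable with error probability $2^{-N^\beta}$,
 \item[(ii)] rates above $R_U$ are not achievable, and $R_U<I(W)$ in the examples they compute.
\end{enumerate}
Hassani and Urbanke~\cite{HUq} give related bounds for quantized decoders. For LDPC codes, Bhattad, Rathi and Urbanke~\cite{BRU} found a gap numerically, with and without scaling, and asked whether it is inherent in the min-sum rule.

The bounds (i) and (ii) concern one wiring and one decoder. A designer may also change the wiring, puncture, and tune a scale factor, an offset or a table at every node. Our aim is to determine whether the loss can be removed. We show that
\begin{enumerate}
 \item[(iii)] none of these changes removes it, unless $W$ is an erasure channel, and neither does a bounded number of biased message bits per channel use;
 \item[(iv)] the loss tends to zero as that number grows. On the binary symmetric channel (BSC) this holds for the unmodified decoder. On other symmetric channels it holds with a one-variable table in the plus rule.
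\end{enumerate}
These are statements about achievable rates. The gap in (iii) is not explicit, and the constants in (iv) are far too large for practice.

Several ingredients of (iv) are known. Sparse messages go back to MacKay--Neal codes~\cite{MacKay}. Decoding sparse layers one at a time, by thresholding sums, is the idea behind sparse superposition codes~\cite{JB} and is related to capacity per unit cost~\cite{Verdu}. Our drift estimate is of the kind used for sequential tests~\cite{Wald}. We also use chaining~\cite{HUu,SW} and dynamic frozen bits~\cite{TM}. The proof of (iii) starts from the two quantities of~\cite{Alsan}, evaluated at every threshold rather than only at zero. Their product rule is familiar from min-sum density evolution~\cite{BRU}.

Section II states and proves the results, and Section III lists what remains open.

\section{Results}
We identify the bits $0,1$ with $+1,-1$. A symmetric channel $A$ with uniform input $U\in\{\pm1\}$ is described by the symmetric law of $\hat D=\Expt[U\mid\text{output}]$, or equivalently by the law of its \emph{reliability} $D=|\hat D|$. Given $U=u$, the law of $\hat D$ is reweighted by $1+u\hat D$. The log-likelihood ratio is $2\atanh\hat D$. Continuous outputs are allowed. The channel is an erasure channel if $D\in\{0,1\}$ almost surely. We call it \emph{flat} if the support of $D$ has at most one nonzero point, that is, if it is a BSC with erasures. The binary entropy function is $h$.

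\subsection*{Codes, decoders and main statements}
A \emph{gate} takes two wires with bits $v,w$ and produces a minus wire with bit $v\oplus w$ and a plus wire with bit $w$. A \emph{polar circuit} is a finite acyclic network of gates, each wire entering at most one gate, whose outputs are ordered so that
\begin{quote}
for every gate, all outputs reachable from its minus wire precede all outputs reachable from its plus wire.
\end{quote}
This is the property that makes SC decoding possible. It implies that two paths which separate at a gate never meet again. Hence the two wires entering a gate descend from disjoint sets of inputs.

Of the inputs, $N$ are sent over $W$. The others are \emph{auxiliary} and are not sent. A \emph{code} is specified by a set $\mathcal A$ of information outputs. Every other output is frozen to a fixed affine function of earlier outputs. We require that every value of the auxiliary inputs extends to a codeword. The auxiliary bits are independent, the $i$th being $1$ with probability $p_i\in(0,1/2]$, and the codeword is uniform given these bits. The rate is the entropy of the codeword per channel use,
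\begin{equation}\label{eq:rate}
 R=\frac1N\Big(|\mathcal A|-\sum_i\big(1-h(p_i)\big)\Big).
\end{equation}
The code has \emph{load} at most $K$ if at most $KN$ of the $p_i$ differ from $1/2$. Load $0$ gives the usual uniform messages, with any amount of puncturing.

A \emph{corrected min-sum decoder} passes messages in $[-\infty,\infty]$. The message on a transmitted input is an odd function of $\hat D$ that is nonnegative for $\hat D\ge0$. The message on an auxiliary input is a nonnegative constant. A gate with incoming messages $x,y$ sends
\begin{equation}\label{eq:f}
 f(x,y)=\sign(x)\sign(y)\min\{\varphi(|x|),\psi(|y|)\}
\end{equation}
on its minus wire, where $\varphi,\psi:[0,\infty]\to[0,\infty]$ are nondecreasing and $\sign(0)=0$. Once the bit $u$ of that wire has been decided, the gate sends $g((-1)^ux,y)$ on its plus wire, where $g$ is nondecreasing in each argument and $g(-x,-y)=-g(x,y)$. All these functions are Borel, and they may differ from input to input and from gate to gate. Information bits are decided by sign, with a fair coin at zero. The \emph{plain} decoder uses \eqref{eq:minsum} and $g(x,y)=x+y$. Scaling, offsets, clipping and monotone quantization all stay within the corrected class.

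\begin{theorem}\label{thm:ach}
There is an absolute constant $c$ with the following property. Let $W$ be a symmetric channel, $K\ge16$, $0<\beta<1/2$ and
\[
 0<R<I(W)-c\,\frac{(\ln\ln K)^2}{\ln K}.
\]
There is a sequence of codes with $N\to\infty$, load at most $K$, rate at least $R$ and block error probability at most $2^{-N^\beta}$. Encoding and decoding take $O(N\log N)$ operations, with a constant depending on $W,K,R$. At every gate the decoder uses \eqref{eq:minsum} and a plus rule $g(x,y)=T(x)+y$, where $T$ is odd and nondecreasing. If $W$ is flat, in particular if it is a BSC, the decoder is plain and all its messages are integers.
\end{theorem}

\begin{theorem}\label{thm:conv}
Let $W$ be a symmetric channel that is not an erasure channel, and let $0\le K<\infty$. There is $\delta=\delta(W,K)>0$ such that every code of load at most $K$ and rate at least $I(W)-\delta$ has block error probability at least $\delta$ under every corrected min-sum decoder.
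\end{theorem}

We analyze the decoder that is given the true earlier bits, and multiply each message by $(-1)^v$, where $v$ is the true bit of its wire. By the symmetry of the rules, these \emph{signed messages} satisfy
\[
 X^-=f(X_1,X_2),\qquad X^+=g(X_1,X_2)
\]
at each gate. The signed input messages are independent, so $X_1$ and $X_2$ are independent. An output with signed message $X$ is decided wrongly with probability $(1-\Expt\sign X)/2$. The block error probability lies between the maximum and the sum of these probabilities over $\mathcal A$.

\subsection*{Reaching capacity with sparse messages}
A \emph{template} is a finite acyclic network of gates with decoding rules, but with no ordering condition. Its message laws are defined by treating the two messages entering each gate as independent. The first proposition lets us design templates in place of circuits.

\begin{proposition}\label{prop:chain}
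For every template and every $\theta>0$ there is a polar circuit made of $M$ copies of each template input and at most $M$ copies of each template gate, for some $M$, with the following property. Each template output has at least $(1-\theta)M$ \emph{faithful} copies, that is, outputs of the circuit with the same signed message law.
\end{proposition}
\begin{IEEEproof}
Start with the inputs and add the template gates one at a time. Suppose the next gate joins two template wires whose faithful copies form the disjoint sets $P$ and $P'$. Discard copies so that $|P|=|P'|$. Take $L$ copies of the circuit built so far. For $1\le j<L$, join the $i$th element of $P$ in copy $j$ to the $i$th element of $P'$ in copy $j+1$, counting in decoding order.

These matchings preserve order. We can therefore merge the orders of the copies, inserting one copy after another, so that matched outputs are adjacent. Replace each matched pair by its minus wire followed by its plus wire. The ordering condition then holds for the old and the new gates. Each new gate has independent inputs, so its outputs are faithful. The smallest fraction of faithful copies has been multiplied by at least $1-1/L$. It remains to take $L$ large.
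\end{IEEEproof}

We now build the template. Each message bit is added to many transmitted bits, and the decoder keeps a counter for it. The bit disturbs a transmitted wire only while its signed counter is not positive. We will see that the total disturbance costs about as much capacity as the entropy of the bit.

\begin{proposition}\label{prop:template}
Let $I(W)>0$, let $J\ge5$ be an integer, and put $p=e^{-J}$. For every $z_0>0$ there is a template with $N_0$ transmitted inputs and $N_0'\le e^{2J}N_0$ auxiliary inputs of probability $p$, with the rules described in Theorem~\ref{thm:ach}, such that:
\begin{enumerate}
 \item[(i)] each gate adds an auxiliary bit to a transmitted wire and leaves the auxiliary bit on its plus wire;
 \item[(ii)] the final signed message $X$ of each auxiliary bit satisfies $\Expt e^{-sX}\le z_0$ for some $s>0$;
 \item[(iii)] $N_0'h(p)/N_0\ge I(W)-O((\ln J)^2/J)$, with an absolute constant.
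\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $D$ be the reliability of $W$ and $D_*$ the largest point of its support. The message on a transmitted input is $\hat D/D_*\in[-1,1]$. Write $X_0$ for its signed version. Let $\Psi(d)$ be the capacity, in nats, of the channel with reliability $dD$. Then
\[
 \Psi(0)=0,\qquad \Psi(1)=I(W)\ln2,\qquad \Psi'(d)=\Expt[D\atanh(dD)].
\]
For $1\le k<J$ put $d_k=1-k/J$ and $c_k=2\atanh d_k$, so that $e^{c_k}\le2J/k$. Set $\kappa_k=2\atanh(d_kD_*)$ if $W$ is flat, and $\kappa_k=2\Psi'(d_k)/J$ otherwise. In both cases $0<\kappa_k\le c_k$. Define
\[
 T_k(x)=\big\lfloor 2\atanh(d_kD_*x)/\kappa_k\big\rfloor,\qquad 0\le x\le1,
\]
and extend $T_k$ to be odd and constant on $[1,\infty]$. For flat $W$ only the arguments $0,\pm1$ will occur, and $T_k$ is the identity on these. The variable $y_k=\kappa_kT_k(D/D_*)$ satisfies
\begin{equation}\label{eq:yk}
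 0\le y_k\le2\atanh(d_kD),\qquad \mu_k:=\Expt[Dy_k]\ge2(1-1/J)\Psi'(d_k)>0 .
\end{equation}

\emph{Construction.} The message on an auxiliary wire will always be an integer $y$, and the message on a transmitted wire will satisfy $|x|\le1$. Rule \eqref{eq:minsum} then returns $x\sign(y)$. So the signed message on a transmitted wire always has the law of $\sigma X_0$, where $\sigma\in\{0,\pm1\}$ is independent of $X_0$. Call $\rho=\Expt\sigma$ the \emph{fidelity} of the wire. Initially $\rho=1$.

Let $n$ be a large integer and take $N_0=nJ$. There are phases $k=1,\dots,J-1$. In phase $k$, as long as at least $n$ transmitted wires have fidelity at least $d_k$, introduce a new auxiliary input with message $\lceil J/\kappa_k\rceil$. Join it successively to $n$ of these wires, using the plus rule $T_k(x)+y$.

\emph{One auxiliary bit.} Let $S_i$ be $\kappa_k$ times its signed message after $i$ gates. Then $J\le|S_0|\le J+c_k$ and $\Prob[S_0<0]=p$. In law, $S_i=S_{i-1}+Y_i$ with independent increments. If the $i$th wire has fidelity $\rho_i\ge d_k$, then $Y_i=\chi y_k$ with $\chi\in\{0,\pm1\}$ and $\Expt[\chi\mid D]=\rho_iD$. Hence $|Y_i|\le c_k$, $\Expt Y_i=\rho_i\mu_k$, and
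\[
 \Expt e^{-sY_i}\le\Expt[\cosh(sy_k)-d_kD\sinh(sy_k)],\qquad s\ge0 .
\]
By \eqref{eq:yk}, the right side is at most $1$ for $s=1$ and strictly less than $1$ for $s=1/2$. The second fact gives (ii) for large $n$. The first gives
\begin{equation}\label{eq:2p}
 \Prob[S_i\le0]\le p+e^{-J}=2p .
\end{equation}

Let $\Gamma(x)=1+c_k-x$ for $x\le c_k$ and $\Gamma(x)=e^{c_k-x}$ for $x>c_k$. This is a concave increasing function of $e^{-x}$, so $\Expt\Gamma(x+Y_i)\le\Gamma(x)$ for every $x$. For $x\le0$ we have $\Expt\Gamma(x+Y_i)=\Gamma(x)-\rho_i\mu_k$. Since $0\le\Gamma(x)\le e^{c_k-x}$, summing over $i$ yields
\[
 \mu_k\sum_{i=1}^n\rho_i\Prob[S_{i-1}\le0]\le\Expt\Gamma(S_0)\le p\,(J+1+2c_k+e^{c_k})\le pJ\,\frac{k+6}{k}.
\]
The $i$th gate multiplies $\rho_i$ by $\Expt\sign S_{i-1}$, so it lowers it by at most $2\rho_i\Prob[S_{i-1}\le0]$. Thus one auxiliary bit lowers the sum of all fidelities by at most
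\begin{equation}\label{eq:drop}
 \frac{pJ}{(1-1/J)\Psi'(d_k)}\cdot\frac{k+6}{k},
\end{equation}
however large $n$ is.

\emph{Counting.} By \eqref{eq:2p}, a gate lowers a fidelity by at most $4p<1/J$, so fidelities stay positive. The first gate of each auxiliary bit lowers one by at least $2p/J$. Hence the construction stops, with $N_0'\le N_0J/(2p)\le e^{2J}N_0$.

When phase $k$ starts, all fidelities are at least $d_{k-1}-4p$, where $d_0=1$. When it ends, all but fewer than $n$ are below $d_k$. Their sum therefore falls by at least $(N_0-n)(1/J-4p)$ during the phase. Dividing by \eqref{eq:drop} bounds the number of auxiliary bits in the phase from below. As $h(p)\ln2\ge pJ$, we get
\[
 \frac{N_0'h(p)\ln2}{N_0}\ge\Big(1-\frac1J\Big)^2(1-4pJ)\,\frac1J\sum_{k=1}^{J-1}\Psi'(d_k)\Big(1-\frac6{k+6}\Big).
\]
The function $\Psi'$ is increasing and $\Psi'(d)\le\atanh d$. Consequently $J^{-1}\sum_k\Psi'(d_k)\ge\Psi(d_1)\ge\Psi(1)-O(\ln J/J)$. Also $\Psi'(d_k)\le\frac12\ln(2J)$, so the terms $6/(k+6)$ cost $O((\ln J)^2/J)$. This proves (iii).
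\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:ach}]
Fix $\beta<\beta'<1/2$. Under the plain rules, applied to two independent copies of $X$, the parameter $z=\Expt e^{-sX}$ satisfies $z^+=z^2$ and $z^-\le2z$. The latter holds because \eqref{eq:minsum} is at least $\min\{x,y\}$. By \cite[Proposition 16]{CTS}, applied to $\min\{z,1\}$, these relations have the following consequence. For every $\theta>0$ there is $z_0>0$ such that, if $z\le z_0$, then for all large $j$ at least a fraction $1-\theta$ of the outputs of Ar{\i}kan's transform of length $2^j$ have parameter at most $2^{-2^{j\beta'}}$. Call such outputs \emph{reliable}.

The signed input message $X_0$ is bounded and has positive mean, so $z<1$ for small $s$, and a fixed number of plus steps makes $z$ as small as we wish. Hence, as in~\cite{CTS}, every long enough Ar{\i}kan transform on transmitted inputs has a fraction at least $r_0=r_0(W)>0$ of reliable outputs.

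By enlarging $c$ we may assume $J=\lfloor\frac12\ln K\rfloor\ge5$. Take a small $\theta$, the corresponding $z_0$, and the template of Proposition~\ref{prop:template}. Realize it by Proposition~\ref{prop:chain}. Take $2^j$ copies of this circuit, and apply Ar{\i}kan's transform across the copies at each faithful auxiliary output. The result is a polar circuit, since each level joins two copies by an order-preserving matching. Say it has $N_1$ transmitted inputs and $N'\le KN_1$ auxiliary inputs.

Each transmitted wire ends with its input bit plus a sum of auxiliary bits. Freeze these outputs to zero, which determines the transmitted bits from the auxiliary ones. The other $N'$ outputs are linear functions of the auxiliary bits alone, and at most $2\theta KN_1$ of them are not reliable.

Place a separate Ar{\i}kan transform on transmitted inputs first in the decoding order. Its length is the least power of two exceeding $2\theta KN_1/r_0$. For each unreliable output above, use one reliable output of the new transform as an information bit, and freeze the unreliable output to equal it. Freeze the rest of the new transform to zero.

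Every value of the auxiliary bits now extends to exactly one codeword. The rate is $N'h(p)/N$, where $N\le N_1(1+4\theta K/r_0)$. By Proposition~\ref{prop:template}(iii), it exceeds $R$ if $c$ is a large enough constant and $\theta$ is small enough. All information outputs are reliable, and both transform lengths are proportional to $N$. So the union bound is below $2^{-N^\beta}$ for large $j$. There are $O(N\log N)$ gates, and the encoder and decoder visit each a bounded number of times.
\end{IEEEproof}

Equiprobable messages are obtained by conditioning the auxiliary word on its most likely weight. This multiplies the error probability by at most $N'+1$ and changes the rate by $o(1)$.

\subsection*{A channel bound for corrected min-sum rules}
We turn to the converse. Write $A\boxplus B$ and $A\circledast B$ for the exact minus and plus combinations of two symmetric channels. The first multiplies reliabilities and the second adds log-likelihood ratios. Put
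\[
 m_k=\Expt D^{2k},\quad m=m_1,\quad Q=\Expt D,\quad Z=\Expt\sqrt{1-D^2},\quad H=1-I .
\]
The parameter $Q$ is the one studied in~\cite{Alsan}. We use the following standard facts; see \cite[Chapter 4]{RU} and \cite[Section II]{KYMP}. We have $I=\sum_k\gamma_km_k$, where the numbers $\gamma_k=1/(2k(2k-1)\ln2)$ sum to $1$. Each $m_k$ is multiplicative under $\boxplus$, and $Z$ is multiplicative under $\circledast$. With $\gamma=\gamma_1$,
\begin{gather}
 I(A\boxplus B)+I(A\circledast B)=I(A)+I(B),\label{eq:cons}\\
 \gamma m\le I\le m,\qquad Z^2\le1-m\le H\le Z.\label{eq:ineq}
\end{gather}
The metric $\sum_k\gamma_k|m_k(A)-m_k(B)|$ induces weak convergence and makes the set of channels compact. The flat channels form a closed subset.

For $\tau\in[0,1]$ let $F_A(\tau)=\Expt(D-\tau)_+$. The channel $A$ is degraded with respect to $B$, written $A\preceq B$, exactly when $F_A\le F_B$. Both operations preserve this order. If $A\preceq B$, then $Z(A)\ge Z(B)$, and the distance between $A$ and $B$ is $I(B)-I(A)$. For $s\in[0,1]$, the Neyman--Pearson lemma gives
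\[
 G_A(s):=\max\{\Expt[D\,a(D)]:0\le a\le1,\ \Expt a(D)=s\}=\min_{0\le\tau\le1}\{F_A(\tau)+\tau s\}.
\]

Define a new channel $A\boxtimes B$ by
\begin{equation}\label{eq:rect}
 F_{A\boxtimes B}(\tau)=\max_{s,s'\in[0,1]}\{G_A(s)G_B(s')-\tau ss'\}.
\end{equation}
The right side is convex in $\tau$, has slopes in $[-1,0]$ and vanishes at $1$, so it does determine a law on $[0,1]$.

Let $X$ be a signed message and $V\subseteq(0,\infty]$ an upper set, meaning that $t\in V$ and $t'>t$ imply $t'\in V$. Put
\[
 s_X(V)=\Prob[X\in V]+\Prob[-X\in V],\qquad q_X(V)=\Prob[X\in V]-\Prob[-X\in V].
\]
We say that $A$ \emph{dominates} $X$ if $0\le q_X(V)\le G_A(s_X(V))$ for every such $V$. In that case, deciding by the sign of $X$ errs with probability at least $(1-Q(A))/2$.

\begin{proposition}\label{prop:dom}
Let $X_1,X_2$ be independent and dominated by $A,B$. For the rules $f,g$ of any corrected min-sum decoder, $A\boxtimes B$ dominates $f(X_1,X_2)$ and $A\circledast B$ dominates $g(X_1,X_2)$.
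\end{proposition}
\begin{IEEEproof}
By \eqref{eq:f}, the event $|f|\in V$ has the form $\{|X_1|\in V_1,\ |X_2|\in V_2\}$ for upper sets $V_1,V_2\subseteq(0,\infty]$. Both $s$ and $q$ therefore multiply, and the first claim follows from \eqref{eq:rect}.

For the second, note that $q_{X_i}\ge0$ says that $X_i$ is stochastically larger than $-X_i$. Since $g$ is odd and monotone, the same holds for $g(X_1,X_2)$. This gives $q\ge0$.

Write $\Prob_0,\Prob_1$ for the output laws of a channel under the two input bits. For each $V$, the output of $A$ can be processed symmetrically into a value in $\{0,\pm1\}$ that is nonzero with probability $s_{X_1}(V)$ and has mean $q_{X_1}(V)$ under $\Prob_0$. To do so, use the maximizer in $G_A$ and then flip the sign at random. Apply this with $V=(t,\infty]$ if $t\ge0$, accepting the value $+1$, and with $V=[-t,\infty]$ if $t<0$, accepting $0$ and $+1$. For every real $t$ we obtain a test that accepts with probability $\Prob[X_1>t]$ under $\Prob_0$ and $\Prob[-X_1>t]$ under $\Prob_1$.

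Let $\pi$ be the randomized $p$-value of the likelihood ratio test for $A$. It is uniform under $\Prob_1$, and $\{\pi\le a\}$ is a most powerful test of size $a$. Put
\[
 \tilde X_1=\sup\{t\in\mathbb R:\Prob[-X_1>t]\ge\pi\}.
\]
Then $\Prob_1[\tilde X_1>t]\le\Prob[-X_1>t]$. By the tests just described, $\Prob_0[\tilde X_1\ge t]\ge\Prob[X_1>t]$. So $\tilde X_1$ is stochastically larger than $X_1$ under $\Prob_0$, and smaller than $-X_1$ under $\Prob_1$. Construct $\tilde X_2$ from $B$ in the same way.

The event $g(\tilde X_1,\tilde X_2)\in V$ is a test for $A\circledast B$. With $X=g(X_1,X_2)$, its probabilities under the two inputs satisfy $a_0\ge\Prob[X\in V]$ and $a_1\le\Prob[-X\in V]$. Hence, for all $\tau\in[0,1]$,
\[
 q_X(V)-\tau s_X(V)\le(1-\tau)a_0-(1+\tau)a_1\le2\,\Expt(\hat D-\tau)_+=F_{A\circledast B}(\tau),
\]
where $\hat D$ belongs to $A\circledast B$. This is the required upper bound on $q$.
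\end{IEEEproof}

\begin{proposition}\label{prop:loss}
We have $A\boxtimes B\preceq A\boxplus B$. The loss $\lambda(A,B)=I(A\boxplus B)-I(A\boxtimes B)$ is continuous, and it is positive if neither $A$ nor $B$ is flat.
\end{proposition}
\begin{IEEEproof}
The right side of \eqref{eq:rect} is the maximum of $\Expt[(D_AD_B-\tau)\,a(D_A)\,a'(D_B)]$ over functions $a,a'$ with values in $[0,1]$. It is at most $\Expt(D_AD_B-\tau)_+$, which proves the ordering. Weak convergence of channels is equivalent to uniform convergence of $F$, and implies uniform convergence of $G$. This proves continuity.

Suppose $0<x<x'$ are support points of $D_A$ and $0<y<y'$ are support points of $D_B$. Choose $xy<\tau<\min\{xy',x'y\}$. Equality at $\tau$ would force the maximizers to satisfy $aa'=1$ almost everywhere near $(x,y')$ and near $(x',y)$. Then $a=1$ near $x$ and $a'=1$ near $y$. But equality also forces $aa'=0$ near $(x,y)$. So the two channels differ, and their distance $\lambda(A,B)$ is positive.
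\end{IEEEproof}

\subsection*{Persistence of non-flat channels}
A gate with a flat input may be lossless, so we need to limit the supply of flat channels. A \emph{line} is a finite, possibly empty, composition of maps $A\mapsto A\boxplus B$ and $A\mapsto A\circledast B$, with an arbitrary channel $B$ at each step. Its \emph{weight} is the product of $m(B)$ over steps of the first kind and $1-m(B)$ over steps of the second kind. For a compact set $\mathcal C$ of channels, let $\mathcal C^\theta$ be the closure of the set of its images under lines of weight at least $\theta$.

\begin{proposition}\label{prop:line}
Let $\mathcal C$ be compact and $0<\theta\le1$.
\begin{enumerate}
 \item[(i)] If $\mathcal C$ contains no flat channel, neither does $\mathcal C^\theta$.
 \item[(ii)] Let $D_0<1$, and suppose that the reliability of every channel in $\mathcal C$ has a support point in $(0,D_0]$. Then every flat channel in $\mathcal C^\theta$ has capacity at most $I_0$, where $I_0<1$ is the capacity of the BSC with log-likelihood ratios $\pm4\atanh D_0$.
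\end{enumerate}
\end{proposition}
\begin{IEEEproof}
A line can be realized as follows. Start with a uniform sign $U$. At a $\boxplus$ step, multiply the current sign by a fresh uniform sign that is observed through $B$. At a $\circledast$ step, observe the current sign through $B$. Let $U'$ be the final sign, and let $P(u,u')$ be the random $2\times2$ table of posterior probabilities of $(U,U')$ given these observations.

Initially $\det P=1/4$. Let $b$ be the value of $\hat D$ for the observation made at a step. A $\boxplus$ step multiplies the determinant by $b$, and $\Expt|b|\ge m(B)$. At a $\circledast$ step, let $\nu$ be the current posterior mean of the observed sign. The determinant is multiplied by $(1-b^2)/(1+b\nu)^2$, and the law of $b$ is reweighted by $1+b\nu$. Averaging over $\pm b$ shows that the expected factor is at least $1-m(B)$. So a line of weight at least $\theta$ has $\Expt|\det P|\ge\theta/4$.

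Now observe $U$ through $A$ as well. Define
\[
 w(P,x)=\sum_{u,u'}P(u,u')(1+ux),\qquad \Phi_P(x)=\frac1{w(P,x)}\sum_{u,u'}u'P(u,u')(1+ux).
\]
The law of $\hat D$ for the image channel is that of $\Phi_P(\hat D_A)$, where $P$ and $\hat D_A$ are drawn independently and then reweighted by $w$. For continuous $\phi$, the function $w\cdot\phi(\Phi_P(x))$, set to zero where $w=0$, is jointly continuous in $(P,x)$. By compactness, every channel in $\mathcal C^\theta$ therefore has the same description, with some $A\in\mathcal C$ and some law of $P$ satisfying $\Expt|\det P|\ge\theta/4$.

Choose a support point $P$ with $\det P\neq0$. Then $w(P,\cdot)>0$ on $[-1,1]$, and $\Phi_P$ is an injective M\"obius map. It sends the support of $\hat D_A$ into the support of $\hat D$ for the image. A channel is flat exactly when this support has at most three points, which proves (i).

In terms of log-likelihood ratios, $\Phi_P$ is the map
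\[
 \ell\mapsto\ln\frac{P(1,1)e^\ell+P(-1,1)}{P(1,-1)e^\ell+P(-1,-1)}.
\]
It is finite on $\mathbb R$ and $1$-Lipschitz. Under the hypothesis of (ii), the log-likelihood ratio of the image thus has two distinct finite support points at distance at most $4\atanh D_0$. If its support lies in $\{0,\pm\ell\}$, then $\ell\le4\atanh D_0$.
\end{IEEEproof}

\subsection*{The gap at bounded load}
Suppose Theorem~\ref{thm:conv} fails. Then there is a sequence of codes and decoders, of load at most $K$, with $R\ge I(W)-o(1)$ and block error probability $P_e=o(1)$. All constants below are independent of the position in this sequence.

Assign the channel $W$ to each transmitted input and $\mathrm{BSC}(p_i)$ to each auxiliary input. These dominate the signed input messages. At a gate with channels $A,B$, assign $A\boxtimes B$ to the minus wire and $A\circledast B$ to the plus wire. By Proposition~\ref{prop:dom}, every signed message is dominated by the channel on its wire. By Jensen's inequality, each information output has $H\le h(P_e)$ and $Z\le2\sqrt{P_e}$.

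At each gate, name the channels so that $I(A)\le I(B)$, breaking ties arbitrarily. Continue the \emph{worse} input $A$ along the minus wire and the \emph{better} input $B$ along the plus wire. This divides the circuit into paths from inputs to outputs, which we call \emph{tracks}. A track starting from $\mathrm{BSC}(1/2)$ stays useless, changes no other track, and does not end in $\mathcal A$. We ignore these tracks and their gates. At most $\bar N=(K+1)N$ tracks remain.

We view a gate as two steps. First the worse track \emph{transfers} to the better one the capacity
\begin{equation}\label{eq:transfer}
 \Delta=I(A)-I(A\boxplus B)\ge\gamma\,m(A)\,(1-m(B)).
\end{equation}
Then the worse track \emph{loses} the capacity $\lambda=\lambda(A,B)$. By \eqref{eq:rate} and \eqref{eq:cons},
\begin{equation}\label{eq:total}
 \sum_{\text{gates}}\lambda\le N(I(W)-R)+\bar N\,h(P_e)=o(N).
\end{equation}

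A \emph{stretch} is a run of consecutive gates on one track. Stretches are disjoint if they lie on different tracks or do not overlap. Replacing $\boxtimes$ by $\boxplus$ along a stretch, and keeping the channels of its partners, defines its line. By \eqref{eq:cons}, no step of a line increases the distance between two channels ordered by $\preceq$. So the final channel of a stretch is degraded with respect to the image of its initial channel under its line, and their distance is at most the total loss of its gates.

\begin{proposition}\label{prop:tame}
In this setting, let $0<\eta<1/2$ and $\alpha>0$. There are $\epsilon,\theta\in(0,1)$ such that the following holds for every fixed $\xi>0$. Call a stretch \emph{tame} if all its channels have capacity in $[\epsilon,1-\epsilon]$, its line has weight at least $\theta$, and its total loss is at most $\xi$. In any family of disjoint stretches whose final capacities lie in $[\eta,1-\eta]$, at most $\alpha N+o(N)$ are not tame.
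\end{proposition}
\begin{IEEEproof}
\emph{Returns from the extremes.} Let $u$ stand for $I$ or for $H$. In either case, a transfer moves $\Delta$ from a track of value $u_1$ to a track of value $u_2\ge u_1$. Choose $\omega>0$ so small that $L=\ln(1/(2\omega))$ satisfies $L>1$ and $4(K+1)/(L-1)\le\alpha/2$. We claim that for some $\eta'\in(0,\eta]$,
\begin{equation}\label{eq:empty}
 u_2\le\eta'\quad\Longrightarrow\quad u_1-\Delta\le\omega u_2 .
\end{equation}
For $u=I$, this follows from $I(A\boxplus B)\le I(A)I(B)/\gamma^2$. For $u=H$, use $H(A\circledast B)\le Z(A)Z(B)$ and the fact that $Z=o(\sqrt H)$ uniformly as $H\to0$. To see this fact, split $Z$ according to whether $(1-D)/2\le t$, for a small fixed $t$. This gives $Z\le2\sqrt{H/\log_2(1/t)}+H/h(t)$.

Consider the sum of $\ln(u+\epsilon)$ over all tracks. Its range has length at most $\bar N\ln(1+1/\epsilon)$. By concavity, no transfer increases it. The loss steps increase it by at most $\sum\lambda/\epsilon=o(N)$ in total.

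Call a transfer \emph{deep} if $\epsilon/\omega\le u_2\le\eta'$. In a deep transfer, the term of the receiving track gains at most $\Delta/u_2$. The term of the giving track falls by $\Delta$ times the mean of $1/(u+\epsilon)$ over $[u_1-\Delta,u_1]$. By \eqref{eq:empty}, this mean is at least the mean over $[\omega u_2,u_2]$, which is at least $L/u_2$. The sum thus falls by at least $L-1$ times the gain. So all gains in deep transfers and loss steps add up to at most
\[
 \frac{\bar N\ln(1+1/\epsilon)}{L-1}+o(N).
\]

Suppose a stretch passes from $u<\epsilon$ to $u\ge\eta$. Consider the first time it then reaches $\eta'$, and the last earlier time it is below $\epsilon/\omega$. A transfer at most doubles $u$. Between these times, the stretch therefore gains at least $\ln(\eta'/(2\epsilon/\omega+\epsilon))$ in deep transfers and loss steps. Fix $\epsilon$ so small that this is at least $\frac12\ln(1+1/\epsilon)$. Counting both choices of $u$, at most $4\bar N/(L-1)+o(N)\le\alpha N/2+o(N)$ stretches of the family visit a capacity outside $[\epsilon,1-\epsilon]$.

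\emph{Weights.} A transfer increases the sum of $I^2$ over all tracks by $2\Delta(I(B)-I(A)+\Delta)$, and a loss step lowers it by at most $2\lambda$. Suppose one input has capacity in $[\epsilon,1-\epsilon]$. Either $I(B)-I(A)\ge\epsilon/2$, or both capacities lie in $[\epsilon/2,1-\epsilon/2]$, in which case $\Delta\ge\gamma(\epsilon/2)^3$ by \eqref{eq:ineq} and \eqref{eq:transfer}. So the transfers at such gates add up to at most $CN$, with $C$ depending only on $\epsilon$ and $K$. Each gate lies on at most two stretches of the family. Hence at most $\alpha N/2$ of the stretches that stay in $[\epsilon,1-\epsilon]$ have total transfer above $4C/\alpha$.

Consider a gate on a stretch that stays in $[\epsilon,1-\epsilon]$. If the stretch carries the worse input, then \eqref{eq:ineq} and \eqref{eq:transfer} give
\[
 -\ln m(B)\le\frac{1-m(B)}{m(B)}\le\frac{\Delta}{\gamma\epsilon^2}.
\]
If it carries the better input, then $1-m(A)$ and $1-m(B)$ are both at least $\epsilon^2$, and
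\[
 -\ln(1-m(A))\le\frac{m(A)}{1-m(A)}\le\frac{\Delta}{\gamma\epsilon^4}.
\]
We may therefore take $\theta=\exp(-4C/(\alpha\gamma\epsilon^4))$.

\emph{Losses.} By \eqref{eq:total}, only $o(N)$ stretches of the family have total loss above $\xi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
We will find $N$ gates whose two inputs are both bounded away from the flat channels. Write $I_W=I(W)\in(0,1)$ and $\alpha=I_W/10$.

By \eqref{eq:rate}, $RN$ is at most the number of tracks from transmitted inputs to $\mathcal A$, plus the sum of $h(p_i)$ over tracks from auxiliary inputs to $\mathcal A$. Auxiliary inputs with $h(p_i)<I_W/(4(K+1))$ contribute at most $I_WN/4$. So eventually at least $I_WN/2$ tracks end in $\mathcal A$ and start either at $W$ or at a BSC of entropy at least $I_W/(4(K+1))$. Call them \emph{rising} tracks.

Since $W$ is not an erasure channel, there is $D_0<1$, depending only on $W$ and $K$, such that the initial reliability of each rising track has a support point in $(0,D_0]$. Let $I_0$ be as in Proposition~\ref{prop:line}, and put $I_1=(1+I_0)/2$.

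Define the \emph{strength} of a channel as $b=-\ln Z$. It is additive under $\circledast$. Choose a constant $b_0$ above the initial strengths of the rising tracks, and so large that $b\ge b_0$ implies $I\ge I_1$. Put
\[
 r=\lceil12(K+1)/I_W\rceil,\qquad b_1=3^r(3b_0+1).
\]
Call a gate \emph{high} if its better input has strength in $[b_0,b_1]$. Let $\eta<\min\{\gamma/2,e^{-2b_1}\}$ be a small positive constant. Call a high gate \emph{marked} if its worse input has capacity at least $\eta$. Both inputs of a marked gate have capacity in $[\eta,1-\eta]$.

\emph{Unmarked gates contribute little.} The sum of $\min\{I,\eta\}$ over all tracks starts at most at $\eta\bar N$ and never increases. At an unmarked high gate it falls by at least $\Delta$. At such a gate $m(A)\le1/2$, so the better track gains the strength
\[
 b(A)\le-\ln(1-m(A))\le2m(A)\le2e^{2b_1}\Delta/\gamma .
\]
Fix $\eta$ so small that these gains add up to at most $\alpha N$. Then all but $\alpha N$ tracks gain at most $1$ at unmarked high gates.

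\emph{There are many marked gates.} At every gate, \eqref{eq:ineq} gives $Z(A)\ge H(A)\ge H(B)\ge Z(B)^2$. So the strength of the better track at most triples, while that of the worse track does not increase. A rising track starts below $b_0$ and, once $P_e$ is small, ends above $b_1$. Consider the first time it exceeds $b_1$ and the last earlier time it is below $b_0$. One gate after the latter time, its strength is below $3b_0$. By the choice of $b_1$, if it gains at most $1$ at unmarked high gates, it is the better input of at least $r$ marked gates.

For each such track, take the stretch from its input up to, but excluding, the $r$th of these gates. Apply Proposition~\ref{prop:tame}, with $\xi$ to be fixed below. Eventually at least $I_WN/2-2\alpha N-o(N)\ge I_WN/4$ of these stretches are tame. On each corresponding track, \emph{select} the first $r$ marked gates at which it is the better input. At least $3\bar N$ distinct gates are selected.

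\emph{The better inputs are not flat.} Let $\mathcal C_0$ consist of $W$ and all BSCs with reliability at most $D_0$ and capacity at least $\epsilon$. Define
\[
 \mathcal C_1=\{B\in\mathcal C_0^\theta:I(B)\ge I_1\},\qquad \mathcal C_2=\mathcal C_1^{\eta\theta}\supseteq\mathcal C_1 .
\]
By parts (ii) and (i) of Proposition~\ref{prop:line}, in that order, these compact sets contain no flat channel. They do not depend on $\xi$. Fix $\xi$ so that the closed $2\xi$-neighborhood $\mathcal C_3$ of $\mathcal C_2$ contains no flat channel. By tameness, the better input $B$ of each selected gate satisfies $B\preceq\tilde B$ for some $\tilde B\in\mathcal C_1$ at distance at most $\xi$. In particular $B\in\mathcal C_3$.

\emph{Many worse inputs are not flat.} On each track, list the selected gates at which it is the worse input. Two consecutive entries define a stretch that includes the first gate and stops just before the second. These stretches are disjoint, and there are at least $3\bar N-\bar N\ge2N$ of them. By Proposition~\ref{prop:tame}, eventually at least $N$ are tame.

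Take a tame one, and let $A,B$ be the inputs of its first gate. Its line begins by forming $A\boxplus B$. We may read this step as the map $\,\cdot\boxplus A$ applied to $B$. Since $m(A)\ge\eta$, this gives a line of weight at least $\eta\theta$ acting on $B$. It maps $\tilde B$ into $\mathcal C_2$. So the final channel of the stretch is within $2\xi$ of $\mathcal C_2$. That channel is the worse input of the next selected gate.

We have found $N$ distinct gates with both inputs in $\mathcal C_3$. By Proposition~\ref{prop:loss} and compactness, $\lambda$ has a positive minimum on $\mathcal C_3\times\mathcal C_3$. This contradicts \eqref{eq:total}.
\end{IEEEproof}

\section{Conclusions}
For polar circuits on a symmetric channel that is not an erasure channel, the best rate under corrected min-sum SC decoding is strictly below capacity at every finite load, and it tends to capacity as the load grows. With uniform messages, the loss considered in~\cite{Alsan} therefore survives every rewiring and every monotone correction of the kind defined here. With sufficiently sparse messages, even the plain decoder achieves the capacity of the BSC.

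Three questions remain. Theorem~\ref{thm:conv} gives no explicit bound, so the true order of the gap as a function of the load is unknown. We do not know whether the plain decoder, without tables, can reach capacity on the Gaussian channel. Finally, the converse does not cover list decoders, or minus rules whose magnitude depends jointly on both inputs in a way not of the form \eqref{eq:f}.

\end{document}
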